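\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{Removing the Condition Number from the Linear Rate of Norm-Condition Methods Using Space-Dilated Secant Updates}
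\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive sampling methods for derivative-free optimization keep the error of each gradient estimate below a fraction $\theta$ of the gradient norm. For a strongly convex objective with condition number $\kappa$, Liang, Liu and Zhang (2025) prove linear convergence when $\theta$ is of order $1/\kappa$, with a contraction factor no better than $1-1/\kappa$. The guarantees for accelerated methods are also polynomial in $\kappa$. In this paper, we show that the contraction factor need not depend on $\kappa$. We propose a secant method that tolerates biased estimates at every level $\theta<1$ and converges with any prescribed factor $\rho\in(\theta,1)$. In dimension $d$, from initial distance $R$, it reaches distance $\varepsilon$ after $\log(R/\varepsilon)/\log(1/\rho)$ iterations plus an additive $\cO(d(1+\sqrt K)\log(e\kappa))$, where $K$ measures the variation of the Hessian. For errors controlled only in mean square, the same holds with high probability at a logarithmic cost in the additive term. Finally, we prove two lower bounds for deterministic methods. They show that the limiting factor $\theta$ is sharp as $d\to\infty$, and that the complexity on ill-conditioned quadratics is $\Theta\big((d\log\kappa+\log(R/\varepsilon))/\log(1/\theta)\big)$ for $\theta\le1/2$.
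\end{abstract}

\section{Introduction}\label{sec:intro}

We study the problem
\begin{align}\label{eq:problem}
\min_{x\in\R^d}F(x),
\end{align}
where $F$ is $m$-strongly convex with an $M$-Lipschitz gradient. Its minimizer is denoted by $x^*$ and its condition number by $\kappa=M/m$. In derivative-free optimization (DFO), the gradient is estimated by finite differences of noisy function values, so the estimate is both random and biased. A standard way to choose the batch size is the \emph{norm condition}, which asks that the estimation error be at most $\theta\|\nabla F(x)\|$ \citep{polyak,carter,byrd,bollapragada}. The question is how fast \eqref{eq:problem} can be solved with estimates of this quality.

One line of work keeps the gradient descent recursion. \citet{liang} combine it with a correlation-induced finite difference estimator. Their main theorem gives linear convergence in mean square for thresholds below $1/(2\kappa)$, with a bound of order at least $\kappa$ iterations per digit. An analysis through function values allows every $\theta<1$, again with order $\kappa$ iterations per digit \citep{polyak,ajalloeian}.

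A second line adds momentum. \citet{kornilov} retain the accelerated cost $\sqrt\kappa$ per digit for $\theta=\cO(\kappa^{-1/2})$, and \citet{vasin25} obtain $\cO(\sqrt\kappa+\theta\kappa)$ for $\theta\le1/3$. \citet{tyurin} enlarge the error range that permits acceleration for smooth convex functions. In the other direction, \citet{vasin26} show that a fixed positive relative error rules out the classical accelerated rate. These results concern dimension-free guarantees, and they are polynomial in $\kappa$ or its convex analogue.

In DFO the dimension is often moderate, and the complexity analysis of \citet{liang} takes $d=\cO(1)$. With exact gradients, one would then learn the curvature. The BFGS method becomes locally superlinear after $\cO(d\log\kappa)$ iterations \citep{rodomanov}, and online learning of the Hessian gives global guarantees \citep{jiang}. With bounded gradient errors, a modified BFGS method converges to a neighborhood of the solution, at a rate that depends on the conditioning \citep{xie}. We know of no earlier result that removes $\kappa$ from the linear rate under a constant, possibly adversarial, relative error.

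This paper makes three contributions.
\begin{enumerate}
\item \emph{We obtain a linear rate that does not depend on the condition number.} For every $\theta<\rho<1$, a secant method with two rank-one updates per iteration converges with factor $\rho$ after a delay of $\cO(d\log(e\kappa))$ iterations. This holds near the minimizer, and from any starting point for quadratics. It needs the norm condition only in mean square.

\item \emph{We make the guarantee global.} Suppose that the starting point is within $R$ of $x^*$ and the Hessian is $L$-Lipschitz on a surrounding ball. A warm-up multiplies the delay by $\cO(1+\sqrt{LR/m})$ and leaves the rate unchanged. Every objective covered by \citet{liang} has such an $L$.

\item \emph{We prove matching lower bounds for deterministic methods.} On ill-conditioned quadratics, order $d\log\kappa/\log(2/\theta)$ estimates are needed to gain even a constant factor, whereas $d+1$ exact gradients solve the problem. Moreover, no asymptotic factor below $(1-o(1))\theta$ is possible as $d\to\infty$.
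\end{enumerate}

Throughout, we count gradient estimates, as the main theorem of \citet{liang} does. The minimax number of noisy function evaluations is a separate question, treated by \citet{akhavan}, \citet{zhang} and \citet{loginov}.

Section~\ref{sec:prelim} describes the error model and the obstacles to using curvature. Section~\ref{sec:alg} presents the algorithms, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\B(z,r)$ for the closed ball with center $z$ and radius $r$.

\subsection{The Norm Condition}

In its $k$-th \emph{call}, a method selects a point $x_k$ and receives an estimate $g_k$ of $\nabla F(x_k)$. Let $\cF_k$ be the history up to and including the choice of $x_k$. For $\theta\in(0,1)$, the \emph{mean-square} norm condition is
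\begin{align}\label{eq:ms}
\E\big[\|g_k-\nabla F(x_k)\|^2\mid\cF_k\big]\le\theta^2\|\nabla F(x_k)\|^2,
\end{align}
and the stronger \emph{pathwise} norm condition is
\begin{align}\label{eq:path}
\|g_k-\nabla F(x_k)\|\le\theta\|\nabla F(x_k)\|.
\end{align}
The errors may be biased and may depend on the history in any way. The result that we improve is the following.

\begin{proposition}[Theorem 4.1 of \citealp{liang}]\label{pro:source}
Let $F$ be five times continuously differentiable with nonvanishing fifth derivative, and let $mI\preceq\nabla^2F\preceq MI$. Suppose that the conditional squared bias and the conditional variance of $g_k$ are each at most $\theta_0^2\|\nabla F(x_k)\|^2$, where $0<\theta_0<m/(2M)$. If $x_{k+1}=x_k-ag_k$ with $0<a\le1/((2\theta_0^2+2\theta_0+1)M)$, then
\[
\E\|x_k-x^*\|^2\le\big(1-(m-2\theta_0M)a\big)^k\|x_0-x^*\|^2.
\]
\end{proposition}

\begin{remark}
The hypothesis on $g_k$ in Proposition~\ref{pro:source} implies \eqref{eq:ms} with $\theta=\sqrt2\,\theta_0$. Our results therefore cover every $\theta_0<1/\sqrt2$, whatever $\kappa$ is. More generally, suppose that the relative bias is at most $\theta_b<1$ and the relative variance is at most $\nu^2$. By Minkowski's inequality and the orthogonality of martingale differences, the mean of $n$ calls at one point satisfies \eqref{eq:ms} with $\theta=\theta_b+\nu/\sqrt n$.
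\end{remark}

\subsection{Curvature Estimation}

Cutting planes and secant updates are the two usual ways to trade conditioning for dimension. Relative errors disturb both.

\begin{example}
Let $F(s,t)=(ms^2+Mt^2)/2$ and $x=(\sqrt M,\sqrt m)$. The cosine of the angle between $\nabla F(x)$ and $x-x^*$ is $2\sqrt\kappa/(1+\kappa)$. Once $\theta$ exceeds this value, \eqref{eq:path} allows an estimate $g$ with $\ip{g}{x-x^*}<0$. The cutting plane defined by $g$ then discards the minimizer.
\end{example}

A secant pair has a similar defect. The error in $g_{k+1}-g_k$ is proportional to the two gradients, so it can be much larger than their difference. We avoid differences by fitting an affine model of $\nabla F$ to the estimates themselves. At a root of the model, the prediction is zero and its error is exactly $\|\nabla F\|$. The estimate at that point has error at most $\theta\|\nabla F\|$. Replacing the prediction by the estimate thus improves the model there by the factor $\theta$, regardless of $\kappa$.

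\section{Proposed Algorithm}\label{sec:alg}

Fix a target factor $\rho\in(\theta,1)$ and set
\begin{align}\label{eq:const}
\delta=\frac{\rho-\theta}{4},\qquad\beta=\frac1{\rho^2}-1.
\end{align}
We are given a starting point $z_0$ and a bound $R\ge\|z_0-x^*\|$.

\subsection{Space-Dilated Secant Updates}

Given a center $z$ and a radius $r$, lift each point $x$ to
\[
\phi(x)=\big((x-z)/r,\ 1\big)\in\R^{d+1}.
\]
The model of the gradient is $B_k\phi(x)$, where $B_k\in\R^{d\times(d+1)}$. A positive definite matrix $W_k$ records the directions in which the model has been corrected. Queries are confined to a compact convex set $\cC\subseteq\B(z,r)$, so in place of a root we take a point $x_k\in\cC$ with
\begin{align}\label{eq:vi}
\ip{B_k\phi(x_k)}{x-x_k}\ge0\quad\text{for all }x\in\cC.
\end{align}
Such a point exists by Brouwer's theorem, applied to $x\mapsto\Pi_{\cC}(x-B_k\phi(x))$, where $\Pi_\cC$ is the projection onto $\cC$. Our sets $\cC$ are semialgebraic, so we can fix a measurable rule for selecting $x_k$.

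\begin{algorithm2e}[ht]
\caption{Space-Dilated Secant Method}\label{alg:one}
\KwIn{center $z$, radius $r$, factor $\rho$, set $\cC$ (by default $\B(z,r)$).}
Set $B_0=0$ and $W_0=I_{d+1}$\;
\For{$k=0,1,2,\dots$}{
Select $x_k\in\cC$ satisfying \eqref{eq:vi} and obtain $g_k$\;
Set $\phi_k=\phi(x_k)$, \ $\hat g_k=B_k\phi_k$ \ and \ $w_k=1/(\phi_k^\top W_k^{-1}\phi_k)$\;
Set $B_{k+1}=B_k+w_k(g_k-\hat g_k)\phi_k^\top W_k^{-1}$\;
Set $W_{k+1}=W_k+\beta w_k\phi_k\phi_k^\top$\;
}
\KwOut{after $k$ calls, $\bar x_k=\big(z+\beta\sum_{j<k}w_jx_j\big)/S_k$, where $S_k=1+\beta\sum_{j<k}w_j$.}
\end{algorithm2e}

Three features of Algorithm~\ref{alg:one} deserve mention.
\begin{enumerate}
\item It has no step size, and it uses neither $m$ nor $M$.
\item The first update makes the model interpolate $g_k$. The second multiplies $\det W_k$ by $\rho^{-2}$, and the improvement of the model pays for this dilation.
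\item For $\cC=\B(z,r)$, solving \eqref{eq:vi} is a scalar problem. Write $B_k=[J,p]$ and $x_k=z+r\xi$. Take the least $\mu\ge0$ for which $(J+\mu I)\xi=-p$ has a solution in the unit ball. If $\mu>0$, minimality provides a solution of unit norm, which is the one to use.
\end{enumerate}

\begin{remark}
The ingredients of Algorithm~\ref{alg:one} have a long history. The update of $B_k$ is that of \citet{broyden} in a variable metric, in the spirit of \citet{thomas} and \citet{gay}. The update of $W_k$ is a space dilation in the sense of \citet{shor}. Acting on the current model, and charging its prediction errors to a parameter-error potential, is a principle of adaptive control \citep{goodwin,ghai}. Without dilation, our basic identity is the energy relation behind the robustness of least-mean-squares filters \citep{hassibi}. What we add is a dilation matched to the error level in the lifted space, and the analysis that turns it into a convergence rate.
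\end{remark}

\subsection{Warm-Up by Recentering}

Far from $x^*$, one affine model may not describe $\nabla F$. Let $L$ be a Lipschitz constant of $\nabla^2F$, in operator norm, on $\B(z_0,2R/\delta)$, and put
\[
K=LR/m,\qquad\cC_0=\B(z_0,R/\delta).
\]
The warm-up runs Algorithm~\ref{alg:one} on sets $\cC=\B(z,r)\cap\cC_0$ with $z\in\cC_0$. The radius is proportional to the square root of a target gradient norm, which is the scaling of cubic regularization \citep{nesterovpolyak}. The interiors of the two balls meet, so \eqref{eq:vi} gives
\begin{align}\label{eq:kkt}
\hat g_k=\lambda_k(z-x_k)+\lambda_k'(z_0-x_k),\qquad\lambda_k,\lambda_k'\ge0.
\end{align}
Here $\lambda_k=0$ unless $\|x_k-z\|=r$, and $\lambda_k'=0$ unless $\|x_k-z_0\|=R/\delta$. When the two balls coincide, we take $\lambda_k=0$.

\begin{algorithm2e}[ht]
\caption{Space-Dilated Secant Method with Warm-Up}\label{alg:two}
\KwIn{$z_0$, $R$, $m$, $M$, $L$, $\theta$, $\rho$.}
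Set $z=z_0$\;
\If{$K>\delta^2/2$}{
\For{stage $i=0,1,\dots,i_*$, where $i_*=\lceil\log_2(K/\delta^3)\rceil$,}{
Set $r_i=2^{-i}R/\delta$, \ $G_i=Lr_i^2/(2\delta)$ \ and \ $\bar V_i=32d\kappa^2G_i^2/\delta^2$\;
Start a \emph{search}, that is, a fresh run of Algorithm~\ref{alg:one} with center $z$, radius $r_i$ and $\cC=\B(z,r_i)\cap\cC_0$, and test two exits after each call $k$\;
(E1) If $\|g_k\|\le2G_i$, set $z=x_k$ and end the stage\;
(E2) Otherwise, if $\sum_{j\le k}w_j\|\hat g_j\|^2\ge4\bar V_i$, set $z=\sum_{j\le k}w_j\lambda_jx_j\big/\sum_{j\le k}w_j\lambda_j$ and start a new search in the same stage\;
}
}
Run Algorithm~\ref{alg:one} with center $z$ and radius $R'/\delta$, where $R'=\min\{R,\ \delta^2m/(2L)\}$\;
\KwOut{the output of this last run.}
\end{algorithm2e}

Exit (E2) takes the place of a line search. It uses no function values, yet we show that it guarantees a decrease of $F$.

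\section{Theoretical Results}\label{sec:results}

We make one assumption on the objective. It is weaker than the assumptions of Proposition~\ref{pro:source}, and it ensures that a finite $L$ exists.

\begin{assumption}[Smoothness and strong convexity]\label{ass:F}
The function $F$ is three times continuously differentiable, and $mI\preceq\nabla^2F(x)\preceq MI$ for all $x\in\R^d$, where $m>0$.
\end{assumption}

The condition number enters our bounds through
\begin{align}\label{eq:D}
D=\frac{20\kappa}{\rho\delta^2},\qquad N_0=\frac{(d+1)\log D}{\log(1/\rho)}.
\end{align}
For fixed $\theta$ and $\rho$, we have $N_0=\cO(d\log(e\kappa))$. The first theorem concerns Algorithm~\ref{alg:one} and is proved in Appendix~\ref{app:local}.

\begin{theorem}[Linear rate]\label{thm:local}
Suppose that Assumption~\ref{ass:F} and \eqref{eq:ms} hold, and that
\begin{align}\label{eq:near}
\|\nabla^2F(x)-\nabla^2F(x^*)\|\le\delta m\quad\text{for all }x\in\B(z_0,R/\delta).
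\end{align}
Run Algorithm~\ref{alg:one} with center $z_0$ and radius $R/\delta$.
\begin{enumerate}
\item[(a)] For all $k\ge0$,
\[
\E\|\bar x_k-x^*\|^2\le dD^2\rho^{2k/(d+1)}R^2.
\]
\item[(b)] For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
\|\bar x_k-x^*\|\le\big(D/\sqrt\alpha\big)^{d+1}\rho^kR\quad\text{for all }k\ge0.
\]
Under \eqref{eq:path}, this inequality holds on every path with $\alpha=1$.
\end{enumerate}
\end{theorem}

Part (a) uses the criterion of Proposition~\ref{pro:source}, and its contraction factor involves neither $m$ nor $M$. Part (b) implies that $\limsup_k\|\bar x_k-x^*\|^{1/k}\le\rho$ almost surely, so along sample paths the factor does not involve $d$ either. Condition \eqref{eq:near} holds for every quadratic. The next theorem removes it in general, and is proved in Appendix~\ref{app:global}.

\begin{theorem}[Global complexity]\label{thm:global}
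Suppose that Assumption~\ref{ass:F} and \eqref{eq:path} hold. For every $\varepsilon\in(0,R]$, the output of Algorithm~\ref{alg:two} is within distance $\varepsilon$ of $x^*$ after at most
\[
\big(1+5\delta^{-4}\sqrt K\big)(N_0+1)+\frac{\log(R/\varepsilon)}{\log(1/\rho)}
\]
calls.
\end{theorem}

The dimension, the conditioning and the variation of the Hessian appear only in a term that does not depend on $\varepsilon$. For instance, if $\theta<1/10$, each further decimal digit costs one call. We have not optimized the powers of $\delta$. Under the mean-square condition, it suffices to repeat calls during the warm-up, as described in Appendix~\ref{app:stoch}.

\begin{corollary}[Mean-square version of Theorem~\ref{thm:global}]\label{cor:stoch}
Suppose that Assumption~\ref{ass:F} and \eqref{eq:ms} hold. Define $\delta$, $L$ and $K$ with $(\theta+\rho)/2$ in place of $\theta$, and let $N=d(1+\sqrt K)\log(e\kappa)$. There is a constant $C$, depending only on $\theta$ and $\rho$, with the following properties for $\alpha\in(0,1/2]$ and $\varepsilon\in(0,R/2]$.
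\begin{enumerate}
\item[(a)] With at most $CN\log(N/\alpha)+\log(R/\varepsilon)/\log(1/\rho)$ calls, one can compute $\hat x$ such that $\|\hat x-x^*\|\le\varepsilon$ with probability at least $1-\alpha$.
\item[(b)] With at most $CN\log(NR/\varepsilon)$ calls, one can compute $\hat x$ such that $\E\|\hat x-x^*\|^2\le2\varepsilon^2$.
\end{enumerate}
\end{corollary}

We now show that both the delay and the rate are unavoidable. A \emph{deterministic method} chooses its queries and its output as arbitrary functions of the previous estimates. It knows $d,m,M,\theta,z_0$ and $R$, and no linear span restriction is imposed. An \emph{instance} consists of a quadratic $F$ satisfying Assumption~\ref{ass:F} with $\|z_0-x^*\|\le R$, together with estimates satisfying \eqref{eq:path}.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\theta\in(0,1)$, and consider a deterministic method that makes $T$ calls and returns $\hat x$.
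\begin{enumerate}
\item[(a)] For all $d\ge1$ and $\kappa\ge1$, there is an instance on which
\[
\|\hat x-x^*\|\ge(c_d\theta)^TR,\qquad\text{where }c_d=\Big(3d\log\frac{8d}{1-\theta}\Big)^{-1/d}.
\]
\item[(b)] If $d\ge8$, $\kappa\ge(4d/\theta)^{10}$ and
\[
T<\frac{\lfloor d/8\rfloor\log\kappa}{2\log(64/\theta)},
\]
then there is an instance on which $\|\hat x-x^*\|\ge R/3$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:local} and~\ref{thm:lower}(a) place the best asymptotic factor between $c_d\theta$ and $\theta$, and $c_d\to1$ as $d\to\infty$. Adding part (b) determines the order of the complexity in all parameters. The proofs are in Appendix~\ref{app:lower}.

\begin{corollary}[Optimal order]\label{cor:tight}
Let $0<\theta\le1/2$, $d\ge8$, $\kappa\ge(4d/\theta)^{10}$ and $0<\varepsilon<R/3$. The least number of calls with which a deterministic method guarantees $\|\hat x-x^*\|\le\varepsilon$ on every instance is, up to universal constant factors,
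\[
\frac{d\log\kappa+\log(R/\varepsilon)}{\log(1/\theta)}.
\]
Algorithm~\ref{alg:one} with $\rho=\sqrt\theta$ attains this order.
\end{corollary}

\section{Conclusions}\label{sec:conclusion}

Under the norm condition, the linear rate is governed by the accuracy of the gradient estimates, and ill-conditioning causes only a delay. A secant method with space dilation achieves every factor $\rho>\theta$. On ill-conditioned quadratics, its delay of order $d\log\kappa$ is optimal among deterministic methods.

The results have limits. When $d(1+\sqrt K)$ is comparable to $\kappa$ or larger, they improve on gradient descent only at high accuracy. We do not claim that the factor $\sqrt K$, or the exponent $2/(d+1)$ in Theorem~\ref{thm:local}(a), is optimal. The lower bounds do not cover randomized methods. The analysis assumes exact arithmetic, and we have not tested the algorithms numerically.

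\appendix

\section{Proofs for Algorithm \ref{alg:one}}

Write $u_k=\nabla F(x_k)$. By \eqref{eq:const},
\begin{align}\label{eq:delta}
\delta<\frac14,\qquad1-\theta>4\delta,\qquad\frac{\theta+\delta}{\rho}=1-\frac{3\delta}{\rho}\le1-3\delta.
\end{align}
Convexity gives $\ip{x^*-x}{\nabla F(x)}\le0$, and hence
\begin{align}\label{eq:angle}
\ip{z_0-x}{\nabla F(x)}\le R\|\nabla F(x)\|=\delta\|z_0-x\|\,\|\nabla F(x)\|\quad\text{if }\|x-z_0\|=R/\delta.
\end{align}

\subsection{Basic Identities}

\begin{lemma}\label{lem:basic}
Fix $A\in\R^{d\times(d+1)}$ and let $V_k=\tr\big((B_k-A)W_k(B_k-A)^\top\big)$. In any run of Algorithm~\ref{alg:one}, we have $V_k\ge0$, $V_0=\|A\|_F^2$, and
\begin{gather}
V_{k+1}=V_k-w_k\|\hat g_k-A\phi_k\|^2+\rho^{-2}w_k\|g_k-A\phi_k\|^2,\label{eq:energy}\\
\det W_k=\rho^{-2k},\qquad\rho^{-2k/(d+1)}\le1+\frac{2\beta}{d+1}\sum_{j<k}w_j\le S_k.\label{eq:growth}
\end{gather}
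\end{lemma}

\begin{proof}
The first two claims follow from $W_k\succeq W_0=I$ and $B_0=0$. Put $a=\hat g_k-A\phi_k$, $b=g_k-A\phi_k$ and
\[
X=B_{k+1}-A=(B_k-A)+w_k(b-a)\phi_k^\top W_k^{-1}.
\]
Since $w_k\phi_k^\top W_k^{-1}\phi_k=1$, we have $X\phi_k=b$ and
\[
\tr(XW_kX^\top)=V_k+2w_k\ip{b-a}{a}+w_k\|b-a\|^2=V_k+w_k(\|b\|^2-\|a\|^2).
\]
Replacing $W_k$ by $W_{k+1}$ adds $\beta w_k\|b\|^2$, which proves \eqref{eq:energy}.

The matrix determinant lemma gives $\det W_{k+1}=(1+\beta)\det W_k$. The inequalities in \eqref{eq:growth} follow from $(\det W_k)^{1/(d+1)}\le\tr W_k/(d+1)$ and $\|\phi_j\|^2\le2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}\label{app:local}

Let $r=R/\delta$ and $H=\nabla^2F(x^*)$. Apply Lemma~\ref{lem:basic} with $A=[rH,\ H(z_0-x^*)]$, so that $A\phi(x)=H(x-x^*)$ and $V_0\le(d+1)M^2r^2$.

\emph{Step 1: a supermartingale.} The segment from $x^*$ to $x_k$ lies in $\B(z_0,r)$. By \eqref{eq:near} and strong convexity,
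\begin{align}\label{eq:lin}
\|u_k-A\phi_k\|\le\delta m\|x_k-x^*\|\le\delta\|u_k\|.
\end{align}
By \eqref{eq:vi}, either $\hat g_k=0$, or $\|x_k-z_0\|=r$ and $\hat g_k$ is a positive multiple of $z_0-x_k$. In view of \eqref{eq:angle}, both cases give $\ip{\hat g_k}{u_k}\le\delta\|\hat g_k\|\|u_k\|$. Therefore
\[
\|\hat g_k-u_k\|^2\ge(1-\delta^2)\|u_k\|^2\ge(1-\delta)^2\|u_k\|^2,
\]
and \eqref{eq:lin} yields $\|\hat g_k-A\phi_k\|\ge(1-2\delta)\|u_k\|$.

On the other hand, Minkowski's inequality, \eqref{eq:ms}, \eqref{eq:lin} and \eqref{eq:delta} give
\[
\rho^{-2}\,\E\big[\|g_k-A\phi_k\|^2\mid\cF_k\big]\le(1-3\delta)^2\|u_k\|^2.
\]
The weight $w_k$ is $\cF_k$-measurable and bounded, because $w_k\le\|W_k\|\le\det W_k$. Moreover, $(1-2\delta)^2-(1-3\delta)^2=\delta(2-5\delta)\ge\delta/2$. By \eqref{eq:energy},
\[
U_k=V_k+\frac\delta2\sum_{j<k}w_j\|u_j\|^2
\]
is thus a nonnegative supermartingale with $U_0\le(d+1)M^2r^2$. Under \eqref{eq:path}, it is nonincreasing on every path.

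\emph{Step 2: the mean-square bound.} Put $\xi_j=(x_j-z_0)/r$, $\xi^*=(x^*-z_0)/r$ and
\[
Z_k=\|\xi^*\|^2+\beta\sum_{j<k}w_j\|\xi_j-\xi^*\|^2.
\]
Jensen's inequality and $\|u_j\|\ge mr\|\xi_j-\xi^*\|$ give
\begin{align}\label{eq:Z}
\|\bar x_k-x^*\|^2\le\frac{r^2Z_k}{S_k},\qquad d+Z_k\le d+1+\frac{2\beta U_k}{\delta m^2r^2}.
\end{align}
Let $\Gamma=2\kappa^2/(\delta\rho^2)$, so that $\Gamma\ge1+2\beta\kappa^2/\delta$ and $D^2=200\Gamma/\delta^3$. Then $\E Z_k\le(d+1)\Gamma$. The lower bound on $S_k$ in \eqref{eq:growth} is deterministic, so
\[
\E\|\bar x_k-x^*\|^2\le(d+1)\Gamma\delta^{-2}\rho^{2k/(d+1)}R^2.
\]
This implies part (a).

\emph{Step 3: the pathwise bound.} The matrix $Y=\left(\begin{smallmatrix}I&-\xi^*\\0&1\end{smallmatrix}\right)$ has determinant one and maps $\phi_j$ to $(\xi_j-\xi^*,1)$. The last diagonal entry of $YW_kY^\top$ is $S_k$, and its other diagonal entries sum to $d+Z_k$. Hadamard's inequality and the arithmetic--geometric mean inequality give
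\begin{align}\label{eq:had}
\rho^{-2k}=\det(YW_kY^\top)\le S_k\Big(\frac{d+Z_k}{d}\Big)^d.
\end{align}
By the maximal inequality for nonnegative supermartingales, $\sup_kU_k\le(d+1)M^2r^2/\alpha$ with probability at least $1-\alpha$. Under \eqref{eq: path} this always holds with $\alpha=1$. On this event, \eqref{eq:Z} gives $d+Z_k\le(d+1)\Gamma/\alpha$ for all $k$. Combining \eqref{eq:Z} and \eqref{eq:had},
\[
\|\bar x_k-x^*\|^2\le\frac{e(d+1)}{\delta^2}\Big(\frac\Gamma\alpha\Big)^{d+1}\rho^{2k}R^2\le\Big(\frac{D^2}{\alpha}\Big)^{d+1}\rho^{2k}R^2.
\]
This proves part (b). \qed

\section{Proofs for Algorithm \ref{alg:two}}

\subsection{Proof of Theorem \ref{thm:global}}\label{app:global}

We first analyze one search, dropping the stage index from $r_i$, $G_i$ and $\bar V_i$.

\begin{lemma}\label{lem:search}
Assume \eqref{eq:path}. Suppose that a search starts at a center $z\in\cC_0$ with
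\begin{align}\label{eq:start}
dM^2r^2+\|\nabla F(z)\|^2\le\bar V.
\end{align}
Then it ends within $N_0+1$ calls, at a new center $z^+\in\cC_0$.
\begin{enumerate}
\item[(i)] After exit (E1), $\|\nabla F(z^+)\|\le G/(2\delta)$.
\item[(ii)] After exit (E2), $z^+$ is well defined and $F(z^+)\le F(z)-\delta rG$. This exit cannot occur in stage $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
At exit (E1), $\|u_k\|\le\|g_k\|/(1-\theta)\le G/(2\delta)$, which is (i).

Apply Lemma~\ref{lem:basic} with $A=[r\nabla^2F(z),\ \nabla F(z)]$, so that $V_0\le\bar V$. Consider any initial sequence of calls none of which triggers (E1). All sums below run over these calls. Put
\[
P=\sum w_j\|\hat g_j\|^2,\qquad Q=\sum w_j\|u_j\|^2.
\]
Each such call has $\|u_j\|\ge\|g_j\|/(1+\theta)>G$. Taylor's theorem therefore gives
\[
\|u_j-A\phi_j\|\le Lr^2/2=\delta G\le\delta\|u_j\|.
\]
Summing \eqref{eq:energy} and using \eqref{eq:delta},
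\[
\sum w_j\|\hat g_j-A\phi_j\|^2\le\bar V+(1-3\delta)^2Q.
\]
Young's inequality gives $\|\hat g_j-u_j\|^2\le\|\hat g_j-A\phi_j\|^2/(1-\delta)+\delta\|u_j\|^2$. Hence $\sum w_j\|\hat g_j-u_j\|^2\le2\bar V+(1-2\delta)Q$, that is,
\begin{align}\label{eq:corr}
2\sum w_j\ip{\hat g_j}{u_j}\ge P+2\delta Q-2\bar V.
\end{align}

\emph{Length of the search.} Suppose that the first $k$ calls trigger neither exit, so that $P<4\bar V$. The left side of \eqref{eq:corr} is at most $P/\delta+\delta Q$, which gives $Q\le5\bar V/\delta^2$. Thus $\sum w_j\le Q/G^2\le160d\kappa^2/\delta^4$. By \eqref{eq:growth},
\[
\rho^{-2k/(d+1)}\le1+320\beta\kappa^2/\delta^4\le D^2,
\]
and so $k\le N_0$.

\emph{Exit (E2).} Now $P\ge4\bar V$. Write \eqref{eq:kkt} as $\hat g_j=a_j+a_j'$, where $a_j=\lambda_j(z-x_j)$ and $a_j'=\lambda_j'(z_0-x_j)$. If $a_j'\ne0$, then $x_j$ lies on the boundary of $\cC_0$ while $z\in\cC_0$, so $\ip{z-x_j}{z_0-x_j}\ge0$. Hence $\|\hat g_j\|^2\ge\|a_j\|^2+\|a_j'\|^2$ for every $j$. Also, \eqref{eq:angle} gives $2\ip{a_j'}{u_j}\le\delta\|a_j'\|^2+\delta\|u_j\|^2$. Since $P-2\bar V\ge P/2$, we obtain from \eqref{eq:corr} that
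\[
2\sum w_j\ip{a_j}{u_j}\ge\sum w_j\Big(\tfrac12\|a_j\|^2+\delta\|u_j\|^2\Big)>0.
\]
In particular, some $\lambda_j$ is positive. This makes $z^+$ well defined, and it excludes stage $0$, where all $\lambda_j$ vanish.

The term in parentheses is at least $\sqrt{2\delta}\,\|a_j\|\|u_j\|\ge2\delta\lambda_jrG$. Convexity then gives
\[
\sum w_j\lambda_j\big(F(z)-F(x_j)\big)\ge\sum w_j\ip{a_j}{u_j}\ge\delta rG\sum w_j\lambda_j,
\]
and Jensen's inequality proves (ii). After either exit, $z^+$ is a convex combination of points of $\cC_0$.
\end{proof}

We turn to the theorem. Assume first that $K>\delta^2/2$, so that the warm-up is performed and $K/\delta^3\le2^{i_*}\le2K/\delta^3$.

\emph{Step 1: every search satisfies \eqref{eq:start}.} For $i\le i_*$,
\[
\frac{Mr_i}{G_i}=\frac{2^{i+1}\delta^2\kappa}{K}\le\frac{4\kappa}{\delta}.
\]
It therefore suffices to check that $\|\nabla F(z)\|\le4\kappa G_i/\delta$ at each center. In stage $0$, this follows from $\|\nabla F(z_0)\|\le Mr_0$.

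By induction and Lemma~\ref{lem:search}(i), stage $i\ge1$ starts at a point $z\in\cC_0$ with $\|\nabla F(z)\|\le G_{i-1}/(2\delta)=2G_i/\delta$. Strong convexity and $\|z-x^*\|\le2r_0$ give
\begin{align}\label{eq:gap}
F(z)-F(x^*)\le\min\Big\{\frac{2G_i^2}{\delta^2m},\ \frac{4G_ir_0}{\delta}\Big\}.
\end{align}
Exit (E2) decreases $F$, so \eqref{eq:gap} holds at the start of every search in the stage. Consequently
\[
\|\nabla F(z)\|^2\le2M\big(F(z)-F(x^*)\big)\le4\kappa G_i^2/\delta^2,
\]
as required.

\emph{Step 2: the number of searches.} By \eqref{eq:gap} and Lemma~\ref{lem:search}(ii), stage $i\ge1$ has at most
\[
\min\big\{2^{-i}K\delta^{-5},\ 2^{i+2}\delta^{-2}\big\}
\]
exits of type (E2). These bounds form two geometric progressions, each with largest term at most $2\sqrt K\delta^{-7/2}$. Their sum is at most $8\sqrt K\delta^{-7/2}$. The number of exits of type (E1) is
\[
i_*+1\le2\cdot2^{i_*/2}\le3\sqrt K\delta^{-3/2}\le\sqrt K\delta^{-7/2}.
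\]
Since $9\delta^{-7/2}\le5\delta^{-4}$, the warm-up uses at most
\[
N_w=5\delta^{-4}\sqrt K\,(N_0+1)
\]
calls.

\emph{Step 3: the final run.} We have $r_{i_*}\le\delta^2m/L$, so the warm-up ends at a point with
\[
\|z-x^*\|\le\frac{G_{i_*}}{2\delta m}=\frac{Lr_{i_*}^2}{4\delta^2m}\le\frac{\delta^2m}{4L}\le R'.
\]
If instead $K\le\delta^2/2$, then $z=z_0$ and $R'=R$, so again $\|z-x^*\|\le R'$.

In both cases $\B(z,R'/\delta)\subseteq\B(z_0,2R/\delta)$. On the smaller ball,
\[
\|\nabla^2F(x)-\nabla^2F(x^*)\|\le2LR'/\delta\le\delta m.
\]
Theorem~\ref{thm:local}(b) thus applies with $(z,R')$ in place of $(z_0,R)$. The error after $k$ further calls is at most $D^{d+1}\rho^kR=\rho^{k-N_0}R$. Taking $k=\lceil N_0+\log(R/\varepsilon)/\log(1/\rho)\rceil$ completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:stoch}}\label{app:stoch}

Run Algorithm~\ref{alg:two} with $\theta'=(\theta+\rho)/2$ in place of $\theta$, and define all constants accordingly. Then $\theta'=\theta+4\delta$. If a warm-up is performed, replace each of its estimates by a geometric median of means \citep{minsker}. Specifically, use $n_2$ groups of $n_1$ calls at the same point, where
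\[
n_1=\lceil2\delta^{-3}\rceil,\qquad n_2=\lceil2\delta^{-2}\log(2N_w/\alpha)\rceil.
\]
End the warm-up at its current center if it would need more than $N_w$ such estimates, or if (E2) is undefined.

Let $u$ be the gradient at the query point. If $u=0$, all calls are exact, so assume $u\ne0$. Each error is the sum of a conditional bias of norm at most $\theta\|u\|$ and a martingale difference of conditional variance at most $\|u\|^2$. Call a group mean \emph{bad} if its distance from $u$ exceeds $t=(\theta+\delta)\|u\|$. By Chebyshev's inequality, a group is bad with conditional probability at most $1/(n_1\delta^2)\le\delta/2$. By the Azuma--Hoeffding inequality, the fraction of bad groups exceeds $\delta$ with probability at most $\exp(-n_2\delta^2/2)\le\alpha/(2N_w)$.

Suppose that this fraction is at most $\delta$. Let $g$ minimize the sum of the distances to the group means, and put $s=\|g-u\|$. If $s>t$, moving $g$ toward $u$ reduces the distance to each good mean at rate at least $\sqrt{1-t^2/s^2}$. It increases each other distance at rate at most one. Optimality forces $(1-\delta)\sqrt{1-t^2/s^2}\le\delta$. In all cases, therefore,
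\[
s\le\frac{1-\delta}{\sqrt{1-2\delta}}\,t\le(1+\delta)t\le\theta'\|u\|.
\]

By a union bound, with probability at least $1-\alpha/2$ every warm-up estimate satisfies \eqref{eq:path} with $\theta'$. The preceding proof then gives $\|z-x^*\|\le R'$. In the final run we use single calls and apply Theorem~\ref{thm:local}(b), conditionally on the warm-up, with $\alpha/2$. The total number of calls is at most
\[
N_wn_1n_2+1+\frac{(d+1)\log\big(D\sqrt{2/\alpha}\big)+\log(R/\varepsilon)}{\log(1/\rho)},
\]
where the first term is absent if there is no warm-up. This proves (a).

On every path, the final center lies in $\cC_0$ and the output lies within $R/\delta$ of it. Hence $\|\hat x-x^*\|\le3R/\delta$. Taking $\alpha=(\delta\varepsilon/(3R))^2$ in (a), and enlarging $C$, proves (b). \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

In both constructions, an adversary answers the calls while maintaining a family of quadratics. It fixes one member after the method has stopped, and all answers satisfy \eqref{eq:path} for that member. Let $\omega_n$ denote the volume of the unit ball of $\R^n$.

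\subsection{Proof of Theorem \ref{thm:lower}(a)}

Take $F(x)=\frac m2\|x-x^*\|^2$. The adversary maintains a convex body $\cK$ of possible minimizers, initially $\B(z_0,R)$. Given a query $x$, let $\cU=x-\cK$. The identity
\begin{align}\label{eq:apol}
\|(1-\theta^2)p-u\|^2-\theta^2\|u\|^2=(1-\theta^2)\big(\|u-p\|^2-\theta^2\|p\|^2\big)
\end{align}
shows that the answer $m(1-\theta^2)p$ satisfies \eqref{eq:path} exactly when $u=x-x^*$ lies in $\B(p,\theta\|p\|)$. We find a ball of this form that contains a large part of $\cU$.

Let $\bar u$ be a point of $\cU$ of maximal norm $b$, and put $a=b/(4d)$. The map $u\mapsto(1-\frac1{2d})u+\frac1{2d}\bar u$ sends $\cU\cap\B(0,a)$ into $\cU\setminus\B(0,a)$. It multiplies volumes by $(1-\frac1{2d})^d\ge\frac12$. Hence at least one third of the volume of $\cU$ lies in $\{a\le\|u\|\le b\}$.

Consider the measure $\|p\|^{-d}\,dp$ on the shell $\{b/(8d)\le\|p\|\le b/(1-\theta)\}$. Its total mass is $d\omega_d\log(8d/(1-\theta))$. Fix $u$ with $a\le\|u\|\le b$. By \eqref{eq:apol}, the points $p$ with $u\in\B(p,\theta\|p\|)$ form a ball with center $u/(1-\theta^2)$ and radius $\theta\|u\|/(1-\theta^2)$. This ball lies in the shell. The function $\|p\|^{-d}$ has Laplacian $2d\|p\|^{-d-2}>0$, so the mean value inequality shows that the ball has mass at least $\omega_d\theta^d$.

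By Fubini's theorem, some $p$ satisfies
\[
\vol\big(\cU\cap\B(p,\theta\|p\|)\big)\ge\frac{\theta^d\vol(\cU)}{3d\log(8d/(1-\theta))}=(c_d\theta)^d\vol(\cU).
\]
The adversary answers $m(1-\theta^2)p$ and restricts $\cK$ accordingly. After $T$ calls, $\cK$ has at least the volume of a ball of radius $(c_d\theta)^TR$. It therefore contains a point at least that far from $\hat x$, which we take as $x^*$. \qed

\subsection{Proof of Theorem \ref{thm:lower}(b)}

We use the classical tridiagonal quadratic in an adaptively chosen basis \citep{nemirovsky,nesterov}, which requires order $d$ exact gradients. We hide it in a narrow valley whose orientation must be learned anew in each direction.

\emph{Step 1: the instances.} Let $n=d-1$, $\eta=\theta/4$, $\Lambda=\kappa/d^2$ and $\tau=\eta/(10d^2)$. For an orthonormal basis $v_1,\dots,v_n$ of $\R^n$, with $v_0=v_{n+1}=0$, define
\[
Sv_i=2v_i-v_{i-1}-v_{i+1},\qquad y^*=\sum_{i=1}^n(1-i/d)v_i,\qquad E_j=\operatorname{span}(v_1,\dots,v_{2j}).
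\]
Then $Sy^*=v_1$. The eigenvalues of $S$ are $4\sin^2(i\pi/(2d))\in[4/d^2,4]$. The number $\ell=\|y^*\|$ does not depend on the basis. If $2j\le d/4$, then
\begin{align}\label{eq:tail}
\frac{\operatorname{dist}(y^*,E_j)^2}{\ell^2}=\frac{\sum_{i\le n-2j}i^2}{\sum_{i\le n}i^2}\ge\Big(\frac{n-2j}{n}\Big)^3\ge\Big(\frac57\Big)^3>\frac14.
\end{align}

For $c\in\R^n$ with $\|c\|\le\eta$ and $x=(t,y)\in\R\times\R^n$, set
\[
F(x)=\frac\Lambda2\big(t-\ip cy\big)^2+\frac12\ip{y-y^*}{S(y-y^*)}.
\]
The map $(t,y)\mapsto(t-\ip cy,y)$ has singular values in $[3/4,5/4]$, and $\Lambda\ge4$. The Hessian of $F$ therefore has eigenvalues in $[2/d^2,2\kappa/d^2]$. The minimizer $x^*=(\ip c{y^*},y^*)$ has norm at most $3\ell/2$. After translating and rescaling, we may assume that $m=2/d^2$, $z_0=0$ and $R=3\ell/2$.

Write $h=t-\ip cy$ and $s=S(y-y^*)$. Then $\nabla F(x)=(\Lambda h,\ s-\Lambda hc)$, so that
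\begin{align}\label{eq:parts}
\Lambda|h|\le\|\nabla F(x)\|,\qquad\|s\|\le2\|\nabla F(x)\|.
\end{align}
An answer $(\Lambda\tilde h,\tilde s)$ has error at most $\Lambda|\tilde h-h|+\eta\Lambda|h|+\|\tilde s-s\|$. It thus satisfies \eqref{eq:path} whenever
\begin{align}\label{eq:adm}
|\tilde h-h|\le\eta|h|\quad\text{and}\quad\|\tilde s-s\|\le2\eta\|\nabla F(x)\|.
\end{align}

\emph{Step 2: choosing $\tilde h$.} The adversary maintains a convex body $\cK$ of possible vectors $c$, initially $\B(0,\eta)$. If $y=0$, it sets $\tilde h=t$.

Otherwise, regard $h$ as a random variable with $c$ uniform on $\cK$. Marginals of log-concave functions are log-concave \citep{prekopa}, so $h$ has a log-concave density and a continuous log-concave survival function. Assume that its median is nonnegative; in the other case, apply the argument to $-h$. Define $q_i$ by $\Pr(h>q_i)=2^{-i}$ for $i=1,2,3$. Log-concavity gives $q_3-q_2\le q_2-q_1\le q_2$.

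Divide $[q_2,q_3]$, which has probability $1/8$, into $\lceil1/\eta\rceil$ equal intervals. One of them has probability at least $\eta/16=\theta/64$. Let $\tilde h$ be its endpoint nearest to zero, and restrict $\cK$ to those $c$ for which $h$ lies in this closed interval. On the new body,
\[
|\tilde h|\le|h|,\qquad|h-\tilde h|\le\eta|\tilde h|,
\]
so the first part of \eqref{eq:adm} holds. Throughout the $T$ calls,
\begin{align}\label{eq:vlow}
\vol(\cK)\ge(\theta/64)^T\omega_n\eta^n.
\end{align}

\emph{Step 3: choosing $\tilde s$.} The adversary keeps a counter $j$, initially zero, and has fixed only $v_1,\dots,v_{2j+1}$. These vectors determine $S$ on $E_j$. Put $\sigma=\|y\|+\ell$, and use the first case below that applies.
\begin{enumerate}
\item If $\eta\Lambda|\tilde h|\ge4\sigma$, set $\tilde s=0$.
\item If $\operatorname{dist}(y,E_j)\le\tau\sigma$, set $\tilde s=S\,\Pi_{E_j}y-v_1$.
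\item Otherwise, choose $v_{2j+2}$ so that $y\in E_{j+1}$, and choose any next orthonormal vector $v_{2j+3}$. Set $\tilde s=Sy-v_1$ and increase $j$ by one.
\end{enumerate}

\emph{Step 4: case 3 is rare.} Suppose that case 3 has occurred $J\le\lfloor d/8\rfloor$ times, at vectors $y_1,\dots,y_J$ with values $\sigma_1,\dots,\sigma_J$. The construction is well defined up to this point, since $2J+1\le n$.

Case 1 failed at these calls, so on $\cK$ each $\ip c{y_i}$ is confined to an interval of length at most $4\sigma_i/\Lambda$. Case 2 also failed, so $y_i$ is at distance more than $\tau\sigma_i$ from the span of $y_1,\dots,y_{i-1}$. The projection of $\cK$ onto the span of $y_1,\dots,y_J$ therefore has $J$-dimensional volume at most $(4/(\Lambda\tau))^J$.

Each fiber of this projection has volume at most $\omega_{n-J}\eta^{n-J}$. Comparing a ball with an inscribed double cone gives $\omega_{i-1}/\omega_i\le i/2$. Hence
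\[
\frac{\vol(\cK)}{\omega_n\eta^n}\le\Big(\frac{2d}{\Lambda\tau\eta}\Big)^J=\Big(\frac{320d^5}{\kappa\theta^2}\Big)^J\le\kappa^{-J/2},
\]
where the last step uses $\kappa\ge(4d/\theta)^{10}$. Together with \eqref{eq:vlow}, this gives
\[
J\le\frac{2T\log(64/\theta)}{\log\kappa}<\lfloor d/8\rfloor.
\]
The counter thus always satisfies $2(j+1)\le d/4$.

\emph{Step 5: fixing the instance.} Let $\hat x=(\hat t,\hat y)$ be the output and $j$ the final value of the counter. Choose $v_{2j+2}$ so that $\hat y\in E_{j+1}$, complete the basis, and take any $c\in\cK$. By \eqref{eq:tail},
\[
\|\hat x-x^*\|\ge\ell/2=R/3.
\]

It remains to verify the second part of \eqref{eq:adm} at every call. In case 3, $\tilde s=s$. In case 1, $\|s\|\le4\sigma\le\eta\Lambda|h|$, and \eqref{eq:parts} applies. In case 2, \eqref{eq:tail} and the triangle inequality give
\[
\|y-y^*\|\ge\ell/2-\tau\sigma,\qquad\|y-y^*\|\ge\sigma-2\ell.
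\]
Adding four times the first inequality to the second yields $\|y-y^*\|\ge(1-4\tau)\sigma/5\ge\sigma/10$. Hence $\|s\|\ge4\sigma/(10d^2)$, and
\[
\|\tilde s-s\|\le4\tau\sigma\le\eta\|s\|\le2\eta\|\nabla F(x)\|.
\]
All answers therefore satisfy \eqref{eq:path}. \qed

\subsection{Proof of Corollary \ref{cor:tight}}

For $\rho=\sqrt\theta$ and $\theta\le1/2$, we have $\delta\ge\sqrt\theta/14$, and so $D\le3920\kappa\theta^{-3/2}\le\kappa^2$. By Theorem~\ref{thm:local}(b), accuracy $\varepsilon$ is reached within
\[
1+\frac{4(d+1)\log\kappa+2\log(R/\varepsilon)}{\log(1/\theta)}
\]
calls. The first term is absorbed because $\kappa\ge1/\theta$.

Conversely, for $d\ge8$ and $\theta\le1/2$, we have $c_d\ge1/2\ge\theta$, $\lfloor d/8\rfloor\ge d/16$ and $\log(64/\theta)\le7\log(1/\theta)$. The two parts of Theorem~\ref{thm:lower} then require
\[
T\ge\frac{\log(R/\varepsilon)}{2\log(1/\theta)}\qquad\text{and}\qquad T\ge\frac{d\log\kappa}{224\log(1/\theta)}.
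\]
Averaging these inequalities gives the lower bound. \qed

\end{document}
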